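# THE PARETO FRONT OF AN OBSTACLE PROBLEM WITH INTERVAL COEFFICIENTS: DUALITY AND SHARP FINITE ELEMENT RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the coefficients of an obstacle problem depend on interval parameters, the energy of a state is an interval, and one may try to make both its mid-point and its width small. This problem can be non-convex. We determine what its discretizations converge to, and how fast, for a scalar second-order energy on a convex polytope, a non-negative Lipschitz obstacle, and coefficients that are uniformly $C^{0,s}$ in space, $0<s\le1$. With finite elements of degree $k$, the Pareto front converges at the rate $h^\gamma$, where $1/\gamma=1/s+1/2+1/(2k)$. For isotropic coefficients in dimension at most three, the rate is $h^s$. No additional regularity of the states is assumed, and planar examples show that both rates are sharp for every $s$ and $k$. If the data are affine in the parameters, the continuous front is convex, and every weighted problem has the same value as an explicit convex problem. Linear elements approximate that value with error $O(h^{2s/(s+2)})$, which beats the rate $h^\gamma$ for every $k$.

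## 1. Introduction

The equilibrium of a membrane lying below an obstacle $q$ is described by the problem

$$\inf_{u\in H^1_0(\Omega)}F(u,p)=\int_\Omega\Big(\tfrac12A(x,p)\nabla u\cdot\nabla u-f(x,p)u\Big)dx,\tag{1}$$

$$\text{subject to}\quad u\le q.\tag{2}$$

For a known parameter $p$ and a positive-definite $A$, this problem is convex, and its finite element error analysis is classical [6].

If each component of $p$ is only known to lie in an interval, the energy of $u$ ranges over an interval $[F_L(u),F_R(u)]$. Following Ishibuchi and Tanaka [11], one can compare such intervals by their mid-points $F_C=(F_L+F_R)/2$ and widths $F_W=(F_R-F_L)/2$. Wang [20] applied this idea to a discretized form of (1)–(2). Up to a positive factor, the weighted objectives considered there are

$$J_\kappa=F_C+\kappa F_W=\tfrac{1-\kappa}{2}F_L+\tfrac{1+\kappa}{2}F_R,\qquad\kappa\ge0.\tag{3}$$

In the notation of [20], $\kappa=1-\lambda$ for $\theta=0$ and $\kappa=(1-\lambda)/\lambda$ for $\theta=1/2$. That paper solves the optimality conditions by an interior penalty method on a fixed mesh. It reports that Newton's iteration fails for large $\kappa$, and attributes this to a loss of definiteness.

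The weighted problem can indeed be non-convex, since (3) gives $F_L$ a negative weight when $\kappa>1$. It is therefore natural to ask what the discrete Pareto fronts converge to as the mesh is refined, and at what rate. Under the assumptions of Section 2, which include $q\ge0$ and uniformly $C^{0,s}$ coefficients, we obtain the following answer.

- Elements of degree $k$ approximate the front with error $O(h^\gamma)$, where
$$\frac1\gamma=\frac1s+\frac12+\frac1{2k}.\tag{4}$$
For isotropic coefficients and $d\le3$, the error is $O(h^s)$.
- Neither rate can be improved in general. In particular, linear elements can converge exactly like $h^{1/2}$ even when the coefficients are polynomials and all parameter values have the same smooth solution.
- For affine data, the continuous front is convex, and $\inf J_\kappa$ is the value of an explicit convex problem. The second statement also holds for non-affine data when $\kappa\ge1$. Linear elements approximate this convex problem with error $O(h^{2s/(s+2)})$.

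Several earlier lines of work are related. Convexity of the joint range of quadratic functions is known for two or three functions under suitable hypotheses, and fails in general [7, 16, 17]. In infinite dimensions it can hold for arbitrarily many forms, as in the S-procedure of Megretski and Treil [13] and for the joint essential numerical range [12]. Our convexity result rests on the same mechanism, expressed through defect measures [18]. The main new contribution is the sharp quantitative theory in the presence of an obstacle.

Our construction uses Nash's idea [15] of filling a positive-semidefinite defect with rank-one oscillations, combined with mollification as in [4]. Fractional energy rates and the advantages of relaxation are familiar for multi-well problems [1, 2], where the non-convexity lies in a pointwise integrand. Here it comes from extrema of integrals. Gergelits, Nielsen and Strakoš [9, 10] describe the spectrum of Laplacian-preconditioned diffusion operators, and prove linear convergence of its discretization for smooth scalar coefficients. Their results concern one pair of quadratic forms, whereas we must reproduce a whole family of energies at once, near a prescribed rough state and below an obstacle. The exponent $2s/(s+2)$ also occurs in Gårding inequalities with rough coefficients [19].

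Section 2 fixes the setting, and Section 3 proves the approximation theorems on which everything else depends. Section 4 applies them to the multi-objective problem. Section 5 solves two test problems analytically and shows that the rates are sharp.

## 2. Preliminaries

Throughout, $\Omega\subset\mathbb R^d$ is a bounded convex polytope with the origin in its interior, and $q\ge0$ is Lipschitz on $\mathbb R^d$. Elements of $\mathcal K=\{u\in H_0^1(\Omega):u\le q\}$ are called *states* and are extended by zero. We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_s$ for the $C^{0,s}(\bar\Omega)$ norm with $s\in(0,1]$ fixed, and $\preceq$ for the semidefinite order.

A *datum* is a pair $D=(B,g)$, where $B$ is a continuous symmetric matrix field on $\bar\Omega$ and $g\in L^2(\Omega)$. Its energy is
$$F(u;D)=\tfrac12\int B\nabla u\cdot\nabla u-\int gu.$$
We normalize the parameter box to $P=[-1,1]^m$. We assume that $D(p)=(A(\cdot,p),f(\cdot,p))$ is continuous from $P$ into $C(\bar\Omega)\times L^2(\Omega)$, and that
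$$A(x,p)\succeq\alpha I\quad\text{for some }\alpha>0,\qquad\sup_{p\in P}\|A(\cdot,p)\|_s<\infty.$$
The data are *affine* if $D(p)=D_0+\sum_jp_jD_j$, and *isotropic* if $A$ is a scalar function times $I$.

We use a shape-regular family of simplicial meshes with element diameters at most $h$. Let $S_h\subset H_0^1(\Omega)$ be the continuous piecewise polynomials of degree at most $k$, and put $\mathcal K_h=\mathcal K\cap S_h$. The Lagrange interpolants of degrees $k$ and $1$ are $I_h$ and $I_h^1$. We use their standard elementwise error estimates [3].

**Definition 2.1.** A state is *Pareto optimal* if no state improves one of $F_C,F_W$ without worsening the other. The *Pareto front* and the *weighted value* are
$$\Phi(t)=\inf\{F_C(u):u\in\mathcal K,\ F_W(u)\le t\},\qquad V(\kappa)=\inf_{\mathcal K}J_\kappa,\qquad t,\kappa\ge0.$$
Replacing $\mathcal K$ by $\mathcal K_h$ defines $\Phi_h$ and $V_h$.

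Since $0\in\mathcal K_h$, only states with $F_C\le0$ matter in these infima. Such states form a bounded subset of $H_0^1(\Omega)$.

**Definition 2.2.** A *relaxed state* is a pair $(u,\Theta)$, where $u\in\mathcal K$ and $\Theta$ is a finite symmetric-matrix-valued measure on $\bar\Omega$ with $\Theta\succeq\nabla u\otimes\nabla u\,dx$. Its *mass* is $\operatorname{tr}\Theta(\bar\Omega)$, and its energy is $\frac12\int B:d\Theta-\int gu$.

Relaxed states form a convex set, and their energy is affine in $(u,\Theta)$. We identify a state $u$ with $(u,\nabla u\otimes\nabla u\,dx)$.

Positive constants $C,c$ may depend on the fixed objects above and on a bound for the mass. They do not otherwise depend on the state, and they are independent of $h$. We assume that $h$ is below a threshold with the same dependence.

Fix a smooth even function $\rho$ of integral one, supported in the unit ball, which is the square of a smooth function. Put $\rho_r=r^{-d}\rho(\cdot/r)$. For a finite measure $\nu\ge0$ and a given scale $r$, set
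$$[\nu]_j(x)=\big(r^{-d}\nu\{y:|y-x|\le jr\}\big)^{1/2}.$$
Then $\|[\nu]_j\|^2=C_j\nu(\mathbb R^d)$, and $[\nu]_j(x)\le[\nu]_{j+1}(y)$ whenever $|x-y|\le r$.

Let $\psi_j[\nu](x)$ be $r^{-d/2}$ times the $L^2(\nu)$ norm of the function $y\mapsto\min\{1,(j+1-|x-y|/r)_+\}$. The triangle inequality shows that $\psi_j[\nu]$ is Lipschitz, with
$$[\nu]_j\le\psi_j[\nu]\le[\nu]_{j+1},\qquad|\nabla\psi_j[\nu]|\le r^{-1}[\nu]_{j+1}\quad\text{a.e.}\tag{5}$$

## 3. Approximation of relaxed states

We first deal with the boundary. Let $\Omega_r$ be the set of points of $\Omega$ at distance at least $15r$ from $\partial\Omega$.

**Lemma 3.1.** *Let $r\ge h$ be small.*

*(a) For every relaxed state $(u,\Theta)$, there are $u_1\in H_0^1(\Omega)$ and a measure $\Theta_1\succeq\nabla u_1\otimes\nabla u_1\,dx$ of bounded mass, both supported in $\Omega_r$, such that $u_1\le q+C_0r$, $\|u_1-u\|\le Cr$, and*
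$$\Big|\int B:(\rho_r*\Theta_1)\,dx-\int B:d\Theta\Big|\le Cr^s\|B\|_s.\tag{6}$$

*(b) If $v_h\in S_h$ vanishes at distance less than $3r$ from $\partial\Omega$ and $v_h\le q+C'r$, then there is $u_h\in\mathcal K_h$ with*
$$\|u_h-v_h\|+\|\nabla u_h\otimes\nabla u_h-\nabla v_h\otimes\nabla v_h\|_{L^1}\le Cr,$$
*where $C$ also depends on $C'$.*

**Proof.** (a) By convexity, $\bar\Omega/\vartheta\subset\Omega_r$ for some $\vartheta=1+Cr$. Let $u_1(x)=u(\vartheta x)$, and let $\Theta_1$ be $\vartheta^{2-d}$ times the image of $\Theta$ under $x\mapsto x/\vartheta$. The matrix inequality follows by a change of variables. On $\Omega$ we have $u_1(x)\le q(\vartheta x)\le q(x)+C_0r$, and $\|u_1-u\|\le Cr\|\nabla u\|$. Dilation and convolution move mass by $O(r)$, which gives (6).

(b) Put $\chi_h=C'I_h^1\min\{r,\operatorname{dist}(\cdot,\partial\Omega)\}$ and $u_h=v_h-\chi_h$. At distance at least $2r$ from the boundary, $\chi_h=C'r$, so $u_h\le q$. Elsewhere, $u_h=-\chi_h\le0\le q$. The gradient of $\chi_h$ is bounded and is supported in a layer of volume $O(r)$ on which $v_h=0$. The estimate follows. ∎

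**Theorem 3.2.** *Let $\gamma$ be given by (4). For every relaxed state $(u,\Theta)$, there is $u_h\in\mathcal K_h$ such that $\|u_h-u\|\le Ch^\gamma$ and, simultaneously for all symmetric $B\in C^{0,s}(\bar\Omega)$,*
$$\Big|\int B\nabla u_h\cdot\nabla u_h-\int B:d\Theta\Big|\le Ch^\gamma\|B\|_s.\tag{7}$$

**Proof.** Put $\varepsilon=h^\gamma$, and define scales $h<\ell<r\le\varepsilon$ by
$$r^s=(\ell/r)^2=(h/\ell)^{2k}=\varepsilon.\tag{8}$$
These equations are consistent by (4). Take $u_1,\Theta_1$ from Lemma 3.1, put $\nu=\operatorname{tr}\Theta_1$, and assume that $\|B\|_s\le1$.

**Step 1. Making room below the obstacle.** With a constant $C_1$ to be fixed in Step 3, define
$$\psi=C_1\ell\,\psi_3[\nu],\qquad\tilde q=q+(C_0+1)r-\psi,\qquad u_2=\min\{u_1,\tilde q\}.$$
Then $0\le u_1-u_2\le\psi$, and $u_2$ is supported within $4r$ of $\Omega_r$.

Where $\tilde q<u_1$ we have $\psi>r$, and hence $|\nabla q|\le C\psi/r$. By (5), $|\nabla\tilde q|\le C(\ell/r)[\nu]_4$ on this set. Therefore
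$$\nabla u_2\otimes\nabla u_2\preceq\nabla u_1\otimes\nabla u_1+\beta I,\qquad\beta=C\varepsilon[\nu]_4^2,\qquad\int\beta\le C\varepsilon.$$
Taking a minimum is essential here. Subtracting $\psi$ would produce a mixed term that we could only bound by $\varepsilon^{1/2}$.

**Step 2. Smoothing.** Let $u_3=\rho_r*u_2$. Since $\rho_r*\psi\ge C_1\ell[\nu]_2$,
$$u_3\le q+Cr-C_1\ell[\nu]_2.\tag{9}$$
Let $M$ be the positive part of the symmetric matrix $\rho_r*\Theta_1-\nabla u_3\otimes\nabla u_3$. By Jensen's inequality, the negative part has norm at most $\rho_r*\beta$. Thus
$$\|\nabla u_3\otimes\nabla u_3+M-\rho_r*\Theta_1\|_{L^1}\le C\varepsilon,\qquad|M|\le(\max\rho)[\nu]_1^2.\tag{10}$$
Write $\nu'=\nu+|\nabla u_2|^2dx$ and $b_j=[\nu']_j$. Then $\|b_j\|\le C_j$, and differentiating the mollifier gives $|\nabla^ju_3|\le C_jr^{1-j}b_1$ for $j\ge1$.

**Step 3. Adding oscillations.** Tile $\mathbb R^d$ by cubes $Q$ of diameter $r$ and centre $x_Q$. On each cube, diagonalize
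$$\int_QM=\sum_{i=1}^d\mu_{Q,i}\,\xi_{Q,i}\otimes\xi_{Q,i},\qquad|\xi_{Q,i}|=1,\quad\mu_{Q,i}\ge0.$$
Fix smooth functions $\zeta_1,\dots,\zeta_d$ with $\int\zeta_i^2=2$ and with disjoint compact supports inside the centred cube of diameter one. Define
$$w=\sum_{Q,i}w_{Q,i},\qquad w_{Q,i}=\ell\,(r^{-d}\mu_{Q,i})^{1/2}\,\zeta_i\Big(\frac{x-x_Q}{r}\Big)\sin\frac{\xi_{Q,i}\cdot x}{\ell}.$$
By (10), $(r^{-d}\mu_{Q,i})^{1/2}\le C[\nu]_2$ throughout $Q$. Hence $|w|\le C_1\ell[\nu]_2$ for a constant $C_1$ depending only on $d$, $\rho$ and the $\zeta_i$. This is the constant used in Step 1.

By (9), the function $z=u_3+w\in C_c^\infty(\Omega)$ satisfies
$$z\le q+Cr,\qquad\|z-u\|\le Cr,\qquad|\nabla^jz|\le C_j\ell^{1-j}b_2\quad(j\ge1).\tag{11}$$

Consider one term of $w$, drop its indices, and write $\varphi=\xi\cdot x/\ell$. Its gradient is
$$(r^{-d}\mu)^{1/2}\big(\zeta\cos\varphi\;\xi+(\ell/r)\sin\varphi\;\nabla\zeta\big).$$
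In the tensor square, the term $\frac12r^{-d}\mu\,\zeta^2\xi\otimes\xi$ integrates to $\mu\,\xi\otimes\xi$. Every other term contains $\cos2\varphi$, $(\ell/r)\sin2\varphi$ or $(\ell/r)^2$. Each integration by parts in the direction $\xi$ gains a factor $\ell/r$, so these terms contribute $O(\varepsilon\mu)$.

The mixed term is $\int\nabla u_3\otimes\nabla w_{Q,i}=-\int w_{Q,i}\nabla^2u_3$. One more integration by parts bounds it by
$$C\ell^2(r^{-d}\mu)^{1/2}\int_Q\big(r^{-1}|\nabla^2u_3|+|\nabla^3u_3|\big)\le C\varepsilon\int_Qb_2^2.$$
The terms of $w$ have disjoint supports, so
$$\Big|\int_Q\big(\nabla z\otimes\nabla z-\nabla u_3\otimes\nabla u_3-M\big)\Big|\le C\varepsilon\int_Qb_2^2.$$
Replacing $B$ by $B(x_Q)$ on each cube costs $O(r^s)$ in total. Summing over the cubes and using (6) and (10), we obtain
$$\Big|\int B\nabla z\cdot\nabla z-\int B:d\Theta\Big|\le C\varepsilon.\tag{12}$$

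**Step 4. Passing to the mesh.** Put $\eta=h/\ell$ and $e_0=I_hz-z$. By (11),
$$|e_0|+h|\nabla e_0|\le C\ell\eta^{k+1}b_3.$$
To gain the full order $\eta^{2k}$ in the energy, we remove the slowly varying part of $e_0$. Let $n=k^2$ and $\delta=\ell\eta^{2/(k+1)}\in[h,\ell]$. Choose an even smooth kernel $\omega$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,n-1$. Put $\omega_\delta=\delta^{-d}\omega(\cdot/\delta)$ and
$$y=\omega_\delta*e_0,\qquad z_h=I_h(z-y),\qquad e=z_h-z=(e_0-y)-(I_hy-y).$$
We have $|\nabla^jy|\le C_j\delta^{-j}\ell\eta^{k+1}b_4$ and $(h/\delta)^{k+1}=\eta^{k-1}$. Consequently,
$$|I_hy-y|\le C\ell\eta^{2k}b_5,\qquad|e|+h|\nabla e|\le C\ell\eta^{k+1}b_5.\tag{13}$$
In particular, $\|\nabla e\|^2\le C\eta^{2k}=C\varepsilon$.

On the support of $z$, the field $B_r=\rho_r*B$ satisfies $|B-B_r|\le r^s$ and $|\nabla^jB_r|\le C_jr^{-j}$. Thus $\phi=\operatorname{div}(B_r\nabla z)$ satisfies $\|\nabla^j\phi\|\le C_j\ell^{-1-j}$. Taylor's formula gives
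$$\|\phi-\omega_\delta*\phi\|\le C\ell^{-1}(\delta/\ell)^n\le C\ell^{-1}\eta^{k-1}.$$
Hence
$$\Big|\int B_r\nabla z\cdot\nabla e\Big|=\Big|\int(\phi-\omega_\delta*\phi)e_0-\int\phi\,(I_hy-y)\Big|\le C\eta^{2k}.$$
It follows that (12) also holds with $z_h$ in place of $z$.

**Step 5. Restoring the constraint.** By (11) and (13), $z_h\le q+Cr+C_2\ell\eta^{k+1}b_5$. Put
$$v_h=z_h-C_2\ell\eta^{k+1}I_h^1\psi_6[\nu'].$$
By (5), $I_h^1\psi_6[\nu']\ge b_5$ and $|\nabla I_h^1\psi_6[\nu']|\le Cr^{-1}b_8$. Therefore $v_h\le q+Cr$, $\|v_h-u\|\le Cr$, and
$$\|\nabla(v_h-z_h)\|\le C(\ell/r)\eta^{k+1}\le C\varepsilon.$$
So (12) holds for $v_h$ as well. Finally, $v_h$ is supported within $12r$ of $\Omega_r$, and Lemma 3.1(b) provides $u_h$. The construction does not depend on $B$. ∎

For isotropic coefficients only the trace of $\Theta$ has to be matched, and this can be done at the scale of the mesh.

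**Theorem 3.3.** *Let $d\le3$. For every relaxed state $(u,\Theta)$, there is a piecewise linear $u_h\in\mathcal K_h$ such that $\|u_h-u\|\le Ch$ and, for all scalar $a\in C^{0,s}(\bar\Omega)$,*
$$\Big|\int a|\nabla u_h|^2-\int a\,d(\operatorname{tr}\Theta)\Big|\le Ch^s\|a\|_s.$$

**Proof.** Apply Lemma 3.1 with $r=Nh$, where $N$ is a large constant, and assume that $\|a\|_s\le1$. Put $\nu=\operatorname{tr}\Theta_1$, $z=\rho_r*u_1$, $z_h=I_h^1z$ and $e=z_h-z$. Then $z_h\le q+Cr$.

Let $\sigma_0=\rho_r*|\nabla u_1|^2-|\nabla z|^2$. We have
$$\partial_j\nabla z(x)=\int\partial_j\rho_r(x-y)\big(\nabla u_1(y)-\nabla z(x)\big)dy.$$
Since $\int|\nabla\rho|^2/\rho<\infty$, the Cauchy–Schwarz inequality gives $|\nabla^2z|^2\le Cr^{-2}\sigma_0$. (This is the Cramér–Rao argument.) As $d\le3$, on every element $T$,
$$\|e\|_{L^2(T)}+h\|\nabla e\|_{L^2(T)}\le Ch^2\|\nabla^2z\|_{L^2(T)}.$$
Define $\sigma=\rho_r*\nu-|\nabla z|^2+2e\Delta z-|\nabla e|^2$. For large $N$, these estimates give
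$$\int_T\sigma\ge(1-CN^{-2})\int_T\sigma_0\ge0,\qquad\|\sigma\|_{L^1}\le C.$$
Moreover,
$$|\nabla z_h|^2+\sigma=\rho_r*\nu+2\operatorname{div}(e\nabla z).\tag{14}$$
The last term is bounded in $L^1$. Replacing $a$ by $\rho_r*a$ and integrating by parts, we find
$$\Big|\int a\operatorname{div}(e\nabla z)\Big|\le Cr^s+Cr^{s-1}\|e\|\,\|\nabla z\|\le Cr^s.$$

Tile space by cubes $Q$ of diameter $r$, and assign each element to one cube that it meets. Let $\mu_Q\ge0$ be the integral of $\sigma$ over the elements assigned to $Q$. If $\mu_Q>0$, choose a nodal hat function $\phi_Q$ supported in $Q$, which exists for large $N$. By continuity, there is $t_Q>0$ with
$$\int_Q|\nabla(z_h-t_Q\phi_Q)|^2=\int_Q|\nabla z_h|^2+\mu_Q.$$
Put $v_h=z_h-\sum t_Q\phi_Q\le z_h$. Then $\|\nabla v_h\|\le C$, and Poincaré's inequality on the cubes gives $\|v_h-z_h\|\le Cr$. Freezing $a$ near each cube gives
$$\Big|\int a\big(|\nabla v_h|^2-|\nabla z_h|^2-\sigma\big)\Big|\le Cr^s.$$
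The result follows from (14), (6) and Lemma 3.1(b). ∎

## 4. The multi-objective interval obstacle problem

The first consequence holds for arbitrary continuous dependence on the parameters.

**Theorem 4.1.** *Let $\varepsilon=h^\gamma$. If the data are isotropic and $d\le3$, one may take $\varepsilon=h^s$ instead. For all $t,\kappa\ge0$,*
$$\Phi(t)\le\Phi_h(t),\qquad\Phi_h(t+C\varepsilon)\le\Phi(t)+C\varepsilon,\qquad0\le V_h(\kappa)-V(\kappa)\le C(1+\kappa)\varepsilon,$$
*with $C$ independent of $t$ and $\kappa$.*

**Proof.** The lower bounds follow from $\mathcal K_h\subset\mathcal K$. For a state $u$ with $F_C(u)\le0$, Theorem 3.2 or 3.3 gives $u_h\in\mathcal K_h$ with
$$\sup_{p\in P}|F(u_h,p)-F(u,p)|\le C\varepsilon.$$
Thus $F_L$, $F_R$, $F_C$ and $F_W$ each change by at most $C\varepsilon$. Taking infima proves the upper bounds. ∎

We next identify the limit. For $\kappa\ge1$, let $\mathcal D_\kappa$ be the closed convex hull, in $C(\bar\Omega)\times L^2(\Omega)$, of the data
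$$\tfrac{1+\kappa}{2}D(p)+\tfrac{1-\kappa}{2}D(p'),\qquad p,p'\in P.$$
For affine data this is $D(\kappa P)$, and we use that formula for all $\kappa\ge0$. In both cases, $\mathcal D_\kappa$ is compact and convex, contains $D(0)$, and is bounded in $C^{0,s}\times L^2$ by $C(1+\kappa)$. By (3),
$$J_\kappa(u)=\max_{D\in\mathcal D_\kappa}F(u;D).$$
Non-convexity arises when some of these data have indefinite coefficients. We discard them, and define
$$\mathcal D_\kappa^+=\{(B,g)\in\mathcal D_\kappa:B(x)\succeq0\text{ on }\bar\Omega\},\qquad J_\kappa^+(u)=\max_{D\in\mathcal D_\kappa^+}F(u;D).$$
The functional $J_\kappa^+$ is convex. Let $E(D)=\inf_{\mathcal K}F(\cdot;D)$ be the value of the ordinary obstacle problem with datum $D$.

**Theorem 4.2.** *Suppose that $\kappa\ge1$, or that the data are affine and $\kappa\ge0$. Then*
$$V(\kappa)=\max_{D\in\mathcal D_\kappa^+}E(D)=\min_{u\in\mathcal K}J_\kappa^+(u).\tag{15}$$

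**Proof.** Letting $h\to0$ in Theorem 3.2 shows that
$$V(\kappa)=\inf_{(u,\Theta)}\ \max_{(B,g)\in\mathcal D_\kappa}\Big(\tfrac12\int B:d\Theta-\int gu\Big),$$
where the infimum is over relaxed states.

The minimax theorem [5] states that $\inf_X\max_YL=\max_Y\inf_XL$ when $X$ is convex, $Y$ is compact and convex, and $L$ is convex on $X$ and concave and continuous on $Y$. It applies here.

If $B(x_0)\xi\cdot\xi<0$ for some $x_0$ and $\xi$, take $u=0$ and let $\Theta$ be a large multiple of $\xi\otimes\xi$ concentrated at $x_0$. The infimum over relaxed states is then $-\infty$. If $B\succeq0$, that infimum equals $E(D)$. This proves the first equality.

The second follows from $\max_{\mathcal D_\kappa^+}E\le\inf J_\kappa^+\le V(\kappa)$. The minimum exists because $J_\kappa^+$ is convex, continuous, and bounded below by the coercive functional $F(\cdot,0)$. ∎

**Theorem 4.3.** *For affine data, $\Phi$ is convex on $(0,\infty)$, and*
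$$\Phi(t)=\max_{\kappa\ge0}\big(V(\kappa)-\kappa t\big),\qquad t>0.\tag{16}$$
*In particular, every Pareto optimal state of positive width minimizes some $J_\kappa$.*

**Proof.** Here $F_C=F(\cdot;D_0)$ and $F_W=\sum_{j\ge1}|F(\cdot;D_j)|$. Take a convex combination of two states in the set of relaxed states. By Theorem 3.2, it is approximated by states whose energies for $D_0,\dots,D_m$ tend to the same convex combination of the original energies. Hence the closure of
$$\{(t,t'):F_W(u)\le t,\ F_C(u)\le t'\text{ for some }u\in\mathcal K\}$$
is convex. It is the epigraph of a finite, non-increasing convex function $\bar\Phi$ on $[0,\infty)$.

For $0<t_1<t$ we have $\bar\Phi(t)\le\Phi(t)\le\bar\Phi(t_1)$. Continuity of $\bar\Phi$ on $(0,\infty)$ gives $\Phi=\bar\Phi$ there. If $-\kappa$ is a subgradient at $t$, then $J_\kappa\ge\Phi(t)+\kappa t$ on $\mathcal K$. The inequality $V(\kappa)\le\Phi(t)+\kappa t$ holds for every $\kappa\ge0$, so (16) follows.

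Finally, a Pareto optimal state $u$ satisfies $F_C(u)=\Phi(F_W(u))$, and (16) gives the last assertion. ∎

Finite-dimensional problems of the form studied in [20] behave differently, even with one parameter $p\in[-1,1]$.

*A non-convex front.* Let $F(x,p)=x^2-3x+p(x-x^2/2)$ for scalar $x\le7/4$. Then $J_{10}\ge0$, with equality exactly at $0$ and $7/4$. Every $x\in(0,1/4)$ is Pareto optimal and has $0<F_W(x)<F_W(7/4)$. Yet it minimizes no $J_\kappa$, since it is beaten by $0$ when $\kappa\ge10$ and by $7/4$ when $\kappa\le10$. This also shows that the uniqueness argument in [20], which treats the extremal parameters as fixed, does not extend to the weighted problem itself.

*NP-hardness.* Let $\Gamma$ be the adjacency matrix of a graph of maximum degree three, and let
$$F(x,p)=\tfrac12x^\top\big(I-\tfrac{1-p}{8}\Gamma\big)x+\sum_ix_i,\qquad x\le0.$$
All the Hessians are positive-definite $M$-matrices, and $J_9=\frac12x^\top(I+\Gamma)x+\sum_ix_i$. This function is affine when mass is shifted between two adjacent vertices. As in Motzkin and Straus [14], some minimizer therefore has independent support. Thus $-2\min J_9$ is the independence number, which is NP-hard to compute [8].

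Theorem 4.2 suggests discretizing the convex problem instead. Put
$$W_h(\kappa)=\min_{\mathcal K_h}J_\kappa^+=\max_{D\in\mathcal D_\kappa^+}\ \inf_{\mathcal K_h}F(\cdot;D),$$
where the equality is again the minimax theorem. For linear elements and an obstacle that is piecewise linear on the mesh, the inner problems have optimality conditions of the complementarity form used in [20], now with positive-semidefinite matrices.

**Theorem 4.4.** *Under the assumptions of Theorem 4.2, and already for $k=1$,*
$$0\le W_h(\kappa)-V(\kappa)\le C(1+\kappa)h^{2s/(s+2)}.$$

**Proof.** The lower bound follows from (15). Let $u$ minimize $J_\kappa^+$. Since $F(u,0)\le J_\kappa^+(u)\le0$, it is bounded in $H_0^1(\Omega)$ independently of $\kappa$.

Apply Lemma 3.1 to $u$ with $r=h^{2/(s+2)}$, so that $(h/r)^2=r^s$. Put $z=\rho_r*u_1$ and $e=I_h^1z-z$. For $B\succeq0$ with $\|B\|_s\le1$, Jensen's inequality and (6) give
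$$\int B\nabla z\cdot\nabla z\le\int B\nabla u\cdot\nabla u+Cr^s.$$
As in Step 4 of the proof of Theorem 3.2,
$$\|e\|+h\|\nabla e\|\le Ch^2/r,\qquad\|\operatorname{div}(B_r\nabla z)\|\le C/r.$$
Replacing $z$ by $I_h^1z$ therefore changes the quadratic term by $O(r^s+h^2/r^2)$. Also, $I_h^1z\le q+Cr$ and $\|I_h^1z-u\|\le Cr$. Lemma 3.1(b) now gives one $u_h\in\mathcal K_h$ with
$$F(u_h;D)\le F(u;D)+C(1+\kappa)r^s\qquad\text{for all }D\in\mathcal D_\kappa^+.$$
Taking the maximum over $D$ completes the proof. ∎

By (4), $2s/(s+2)>\gamma$ for every $k$. We now show that this difference is real.

## 5. Test problems

Let $\Omega=(0,1)^2$ and $q=0$. (The position of the origin is immaterial.) Divide $\Omega$ into squares of side $h$, and cut each square along the diagonal parallel to $(1,-1)$. The factor $\sqrt2$ in the element diameter only affects constants. We use two positive-semidefinite matrix fields $A^*$, both singular on $x_2=0$.

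**Test 1.** $A^*\xi\cdot\xi=(\xi_1+\xi_2)^2+x_2^s\xi_1^2$, with $\varepsilon=h^\gamma$.

**Test 2.** $A^*=x_2^sI$, with $\varepsilon=h^s$.

In both tests, choose $u_0\in C_c^\infty(\Omega)$ with $u_0\le0$ and $\|\nabla u_0\|^2=2$. For $p\in[-1,1]$, set
$$A(\cdot,p)=A^*+(2-p)I,\qquad f(\cdot,p)=-\operatorname{div}\big(A(\cdot,p)\nabla u_0\big).$$
The data are affine, $A\succeq I$, and $u_0$ solves (1)–(2) for every $p$. When $s=1$, the coefficients are polynomials. Write $\mathcal A(v)=\int A^*\nabla v\cdot\nabla v$.

**Lemma 5.1.** *In both tests, $\mathcal A(v)\ge c\varepsilon\|\nabla v\|^2$ for all $v\in S_h$.*

**Proof.** In Test 2 this follows on each triangle from scaling and equivalence of norms on polynomials.

For Test 1, extend $v$ by zero to the infinite mesh and put $\partial_\tau=\partial_1+\partial_2$. Consider a horizontal row $R$ of $k+1$ squares, and a continuous piecewise polynomial of degree at most $k$ on $R$ that is annihilated by $\partial_\tau$. On each triangle it is a polynomial in $x_1-x_2$. This variable is non-constant on every edge, so the polynomials on adjacent triangles coincide.

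By finite dimensionality and scaling, there is consequently a polynomial $\pi$ of degree at most $k$ such that
$$\|\nabla(v-\pi)\|_{L^2(R)}\le C\|\partial_\tau v\|_{L^2(R)}.$$
Let $\Delta_t$ be the forward difference in $x_1$ with step $t\in(0,h)$. Since $\Delta_t^k\partial_1\pi=0$, summing over all such rows gives
$$\|\Delta_t^k\partial_1v\|\le C\|\partial_\tau v\|.$$
Averaging the square of this inequality over $t$ and using Plancherel's theorem, we obtain
$$\int\min\{1,h|\xi_1|\}^{2k}\,|\widehat{\partial_1v}(\xi)|^2d\xi\le C\|\partial_\tau v\|^2.\tag{17}$$

Take $r,\ell$ from (8). Write $\partial_1v=g+g'$, where $g$ contains the frequencies $|\xi_1|\le1/\ell$. By (17),
$$\|g'\|^2\le C(\ell/h)^{2k}\|\partial_\tau v\|^2.$$
The frequency cut-off is an orthogonal projection on each horizontal line. Hence $g\in H^1(\mathbb R^2)$ vanishes for $x_2\le0$, and
$$\|\partial_\tau g\|\le\ell^{-1}\|\partial_\tau v\|,\qquad\int x_2^sg^2\le\int x_2^s(\partial_1v)^2.$$
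Use Poincaré's inequality in the direction $(1,1)$ on the strip $0<x_2<r$, and the weight $x_2^s$ above it. This gives
$$\|g\|^2\le(r/\ell)^2\|\partial_\tau v\|^2+r^{-s}\int x_2^s(\partial_1v)^2.$$
By (8), $\|\partial_1v\|^2\le C\varepsilon^{-1}\mathcal A(v)$. Since $\partial_2v=\partial_\tau v-\partial_1v$, the lemma follows. ∎

**Theorem 5.2.** *Put $c_0=-\mathcal A(u_0)/2$. In both tests,*
$$V(\kappa)=c_0-2+\min\{\kappa,2\},\qquad\Phi(t)=c_0-2\min\{t,1\}\quad(t>0).$$
*No state of width in $(0,1)$ is Pareto optimal. For every degree $k$, every fixed $\kappa>2$ and every fixed $t\in(0,1/2]$, as $h\to0$,*
$$V_h(\kappa)-V(\kappa)\asymp\varepsilon,\qquad\Phi_h(t)-\Phi(t)\asymp\varepsilon,\qquad W_h(\kappa)-V(\kappa)=O(h^2).$$

**Proof.** With $G(u)=1-\frac12\|\nabla(u-u_0)\|^2$, completing the square gives
$$F(u,p)=c_0+\tfrac12\mathcal A(u-u_0)+(p-2)G(u).\tag{18}$$
The coefficient $A(\cdot,p)$ is positive-semidefinite exactly when $p\le2$, and then $E(D(p))=c_0+p-2$. The formulas for $V$ and $\Phi$ follow from (15) and (16).

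By (18), $F_W=|G|$ and
$$F_C+2F_W=c_0+\tfrac12\mathcal A(u-u_0)+2(|G|-G).\tag{19}$$
This exceeds $c_0$ unless $u=u_0$, which has width one. So no state of width in $(0,1)$ lies on the front.

If $u_h\in\mathcal K_h$ and $F_W(u_h)\le1/2$, then $\|\nabla(u_h-u_0)\|\ge1$. Apply Lemma 5.1 to $u_h-I_hu_0$. Since $\|\nabla(I_hu_0-u_0)\|=O(h^k)=o(\varepsilon^{1/2})$, we obtain $\mathcal A(u_h-u_0)\ge c\varepsilon$. Thus (19) gives $F_C(u_h)+2F_W(u_h)\ge c_0+c\varepsilon$, which proves the lower bound for $\Phi_h$.

For an arbitrary $u_h\in\mathcal K_h$, separating the cases $F_W\le1/2$ and $F_W>1/2$ gives
$$J_\kappa(u_h)\ge c_0+\min\{c\varepsilon,(\kappa-2)/2\}.$$
This proves the lower bound for $V_h$. The matching upper bounds follow from Theorem 4.1 and the formula for $\Phi$.

Finally, $I_h^1u_0\in\mathcal K_h$, and (18) gives $J_\kappa^+(I_h^1u_0)\le c_0+O(h^2)$. ∎

In Test 1 with $s=1$, the exact global solution of the directly discretized problem thus has error of order $h^{1/2}$ for linear elements and $h^{4/7}$ for quadratic elements. No fixed degree reaches order $h^{2/3}$, whereas the convex scheme has error $O(h^2)$ with linear elements.

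## 6. Conclusions

For uniformly Hölder coefficients and a non-negative Lipschitz obstacle on a convex polytope, we have found the worst-case order at which finite elements approximate the mid-point and width Pareto front. For affine data the limiting front is convex, and it is computed by inflating the parameter box and discarding the values that violate ellipticity. Discretizing after this convexification gives a better worst-case order for anisotropic coefficients than solving the non-convex discrete problem exactly. We have not determined whether the exponent in Theorem 4.4 is sharp. Intervals chosen independently in each mesh cell, as in the second test of [20], fall outside our Hölder assumption.
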